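# A Fixed Error Threshold Can Be as Sample Efficient as Full Supervision

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

Animals learn precise movements from rewards that only signal success or failure. In the bump coding model of Meier, Dang-Nhu and Steger, such learning is made sample efficient by shrinking two quantities together: the tuning width, and the error threshold that defines success. We ask what happens if the threshold $\varepsilon$ is fixed by the task. For Lipschitz mappings from $d_A$ to $d_B$ dimensions, we determine the optimal number of failed trials up to constant factors, for all dimensions and for both random and arbitrary sample order. With random samples, this number and the sample complexity are of order $\varepsilon^{-\max(d_A,d_B)}$, except that $d_A=d_B=1$ costs an additional factor $\sqrt{\log(1/\varepsilon)}$. Hence hit-or-miss feedback is as efficient as being shown the correct output precisely when $d_B\le d_A$ and $d_A\ge2$. Reordering the samples changes the optimal number of failures only for mappings from the plane to the plane, where it costs a factor $\log\log(1/\varepsilon)$. The bounds for arbitrary order follow from a chaining inequality for hit-or-miss feedback that holds for every class of bounded mappings.

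**Keywords** sample efficiency · sparse reward · reward shaping · bandit feedback · mistake bounds

## 1 Introduction

A trainer who wants a precise behaviour usually rewards rough attempts first and then tightens the criterion. Many natural tasks offer no such help: the target has a given size, and an attempt either hits it or does not. How much slower is learning under these conditions?

Meier, Dang-Nhu and Steger [1] study how two populations of tuned neurons learn a Lipschitz mapping $f:[0,1]^{d_A}\to[0,1]^{d_B}$. Their theoretical algorithms use one bit per sample, which says whether the error exceeds a threshold. Up to logarithmic factors, their static algorithm reaches error $\varepsilon$ with $\varepsilon^{-(d_A+d_B)}$ samples, and their dynamic algorithm with $\varepsilon^{-d_A}$ samples. The dynamic algorithm halves both the tuning width and the threshold in every phase. The width belongs to the learner, but the threshold can only be moved if the environment reports graded errors or adapts its criterion. Here, we freeze the threshold and leave the learner free in every other respect.

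The two-joint arm of [1] illustrates the setting. A small object appears at position $x$, the learner selects two angles $y$, and it only finds out whether $y$ was within $\varepsilon$ of the correct angles $f(x)$. A miss reveals neither the size nor the direction of the error, and the next object appears somewhere else. Since the simulations in [1] suggest that bump codes tolerate ordered samples, we also ask whether the order of the objects matters.

Earlier work on learning Lipschitz functions online assumes that each trial reveals the correct value [2, 3, 4] or the sign of the error [5]. General reductions for right-or-wrong feedback multiply the full-information mistake bound by at least the number of labels [6, 7]. In our setting this corresponds to the exponent $d_A+d_B$ of the static algorithm. Section 4.1 gives a detailed comparison.

We make three contributions. First, we give an efficient algorithm that is optimal for random samples in all dimensions. Second, we prove a general chaining inequality and derive from it the optimal bound for arbitrarily ordered samples. Third, we prove matching lower bounds for all learners, including a $\sqrt{\log(1/\varepsilon)}$ penalty in one dimension that persists for independent uniform inputs.

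## 2 Results

Let $f$ be 1-Lipschitz. A trial with input $x$ and output $y$ is a *hit* if $|y-f(x)|\le\varepsilon$ in the Euclidean norm, and a *miss* otherwise. We count the expected number of misses in an infinite sequence of trials. Table 1 summarizes the results. Formal statements and all proofs are in the supplementary material.

| Dimensions | Random order | Arbitrary order |
|---|---|---|
| $d_A\ne d_B$ | $\varepsilon^{-\max(d_A,d_B)}$ | $\varepsilon^{-\max(d_A,d_B)}$ |
| $d_A=d_B=1$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ |
| $d_A=d_B=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log\log(1/\varepsilon)$ |
| $d_A=d_B=d\ge3$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |

Table 1: Optimal number of misses, up to factors that depend only on the dimensions. If $f(x)$ is revealed after each trial, the optimum is of order $\varepsilon^{-d_A}$ in every case, and the nearest neighbour rule attains it.

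### 2.1 Upper bounds

Suppose that every input cube of side $\ell$ has produced a hit. Then $f$ is known up to $O(\ell)$, and an output drawn from a bump of that width hits with probability of order $(\varepsilon/\ell)^{d_B}$. Halving $\ell$ therefore costs about $\ell^{-d_A}(\ell/\varepsilon)^{d_B}$ misses. For unequal dimensions these costs form a geometric series, and this case is easy.

For equal dimensions $d$, all phases cost the same, which gives $\varepsilon^{-d}\log(1/\varepsilon)$. This bound is never tight. A Lipschitz mapping is nearly affine at most locations and scales, so a much narrower output bump usually suffices if it follows the local slope. The learner has to find the right width from the hits alone.

**Theorem 1 (Random order).** *With independent uniform inputs, there is a learner that makes $O(\varepsilon^{-\max(d_A,d_B)})$ misses if $(d_A,d_B)\neq(1,1)$, and $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ misses otherwise. The same bounds hold for the number of samples needed to reach hit probability $3/4$.*

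An arbitrary order can dwell on the rare places where $f$ is far from affine, and leave each of them just before the learner finds the target. We handle this by running one learner for each accuracy $r$. A correction at accuracy $r$ then costs $O((r/\varepsilon)^{d_B})$ trials, although it is never revealed at which accuracy the current prediction is wrong.

**Theorem 2 (Arbitrary order).** *There is a learner that attains the bounds of Theorem 1 on the number of misses for every input sequence, even an adaptively chosen one, unless $d_A=d_B=2$. In that case it makes $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ misses.*

### 2.2 Lower bounds

**Theorem 3 (Lower bounds).** *No learner improves on Theorem 1 or 2 by more than a constant factor. For $d_A=d_B=2$, the factor $\log\log(1/\varepsilon)$ can be forced by reordering independent uniform inputs, without looking at $f$ or at the learner.*

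## 3 Methods

### 3.1 Learning protocol and performance measures

A 1-Lipschitz mapping $f:[0,1]^{d_A}\to[0,1]^{d_B}$ is fixed in advance. In trial $t$, the learner sees $x_t$, chooses $y_t\in\mathbb R^{d_B}$, and is told whether it hit. It knows $\varepsilon$ and may randomize.

Let $M_{\rm rand}(\varepsilon)$ be the infimum over learners of the supremum over $f$ of the expected total number of misses, for independent uniform inputs. Define $M_{\rm any}(\varepsilon)$ in the same way, with a further supremum over all rules that choose $x_t$ from $f$ and the earlier trials. Let $N(\varepsilon)$ be the least number of uniform samples after which some learner hits on the next uniform input with probability at least $3/4$, for every $f$.

We use the dyadic cubes of the input space, assigning boundary points consistently to one cube per level. A cube $Q$ of level $j$ has side $\ell(Q)=2^{-j}$ and volume $|Q|$. The whole input space is the *root*.

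### 3.2 The algorithm for random order

Let $g$ be an affine predictor on a cube $Q$. A *$k$-trial* waits for the next input $x\in Q$ and outputs $g(x)+\xi$, where $\xi$ is uniform in the ball of radius $2^k\varepsilon$ around $0$. The *class* of $\xi$ is the least $i\ge0$ with $|\xi|\le2^i\varepsilon$.

Algorithm 1 widens the output bump until it hits. The first hit may come from a small, unrepresentative set on which $g$ happens to be accurate. Each hit is therefore followed by a test.

**Algorithm 1: Draw$(Q,g)$.** For $k=0,1,2,\dots$, repeat the following $8(d_B+1)2^{kd_B}$ times.

1. *Search.* Make a $k$-trial.
2. *Test.* If it hits with an offset of class $i$, set $n=k-i+1$ and make $4n2^{id_B}$ further $i$-trials. If at least $n$ of these hit, stop and return the pair $(x,y)$ of the first of these hits.

**Algorithm 2: Coarse-to-fine learning.** Each input is handled by the largest unfinished cube $Q$ that contains it. The root has predictor $0$, and $v>0$ is a small constant.

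1. If $Q$ has diameter greater than $\varepsilon$, it calls Draw $d_A+1$ times with its predictor $g$. It repeats this batch of calls until the returned inputs span a simplex of volume at least $v|Q|$. It then passes the affine interpolant of these pairs to its children as their predictor, and is finished.
2. Otherwise, $Q$ never finishes. It lists the lattice $(\varepsilon/\sqrt{d_B})\mathbb Z^{d_B}$ by distance from the value of $g$ at the centre of $Q$. It outputs the current point of the list, and advances after each miss.

### 3.3 The algorithm for arbitrary order

An *advised predictor* has a set of states, one of which is initial. State $s$ predicts $g_s(x)$. For each $s$ and $x$ there is a sub-probability distribution $q(\cdot\mid s,x)$ on countably many successor states. None of this depends on $f$.

Call $s$ *wrong* at accuracy $r$ if $|g_s(x)-f(x)|>r$. A *teacher* knows $f$. Whenever it is shown an input on which the current state $s$ is wrong, it selects a successor $s'$ and pays $1+\ln(1/q(s'\mid s,x))$. We write $H_r(f)$ for any bound on the total payment that some teacher guarantees on all input sequences.

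The *scales* are the powers of two from $r_{\min}\in(\varepsilon/4,\varepsilon/2]$ up to the first one that is at least $\sqrt{d_B}$. Each scale $r$ has an advised predictor, judged at accuracy $r$. At the top scale we use a single state without successors that predicts $0$. It is never wrong, so $H_r=0$ there.

Each scale keeps weights on its states, starting with weight $1$ on the initial state. To *penalize* a set of states, let each keep a quarter of its weight, pass a quarter to its successors according to $q$, and lose the rest. Scale $r$ is *confident* at $x$ if the states predicting into some ball of radius $r$ carry at least a fraction $\theta=11^{-d_B}/2$ of its weight. The top scale is always confident.

**Algorithm 3: Multiscale voting.** Set $c=\theta2^{-d_B-3}$. For each input $x$:

1. Let $r$ be the smallest confident scale, $z$ the centre of a corresponding ball, and $\mathcal S$ the set of its states that predict into this ball.
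2. If $r=r_{\min}$, output $z$, and penalize $\mathcal S$ on a miss.
3. Otherwise, output a uniform point $y$ of the ball $B(z,6r)$. Independently of the outcome, penalize $\mathcal S$ with probability $c(\varepsilon/6r)^{d_B}$. On a hit, also penalize the states of scale $r/2$ with $|g_s(x)-y|>r/2+\varepsilon$.

The advised predictors for Lipschitz mappings are constructed in Section A.4.

## 4 Discussion

### 4.1 Related work in machine learning and geometry

The closest results concern online regression with revealed labels. Kimber and Long [2] used the energy $\int|f'|^2$ as a potential, and Long [3] obtained $\sqrt{\log T}$ bounds on the absolute loss over $T$ rounds in one dimension. Doron-Arad, Mehalel and Mossel [4] study $q$-th power losses for Lipschitz functions of $d$ variables. At $q=d$, their Appendix A.4 separates the dimensions $1$, $2$ and at least $3$ by energy arguments.

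The case distinction in the last column of Table 1 has the same analytic origin, and we claim no novelty for the distinction itself. Our hard instances spread a fixed energy over many scales, as in [3, 4]. However, those algorithms need a label after every prediction. Moreover, those lower bounds let an adversary choose the inputs. With random inputs, a hit-or-miss learner probes all scales at once and can creep outwards from each hit. Bounding the speed of this process is the main work in Section A.5.

Algorithm 3 builds on weighted majority [8], on splitting a learner into copies that guess the missing feedback [6, 7], and on keeping one discretization per scale [9, 10]. Its guarantee replaces the factor $\varepsilon^{-d_B}$ for the number of labels by $(r/\varepsilon)^{d_B}$ at scale $r$. Our advised predictors are online relatives of tree encoders [11]. Finally, Kupavskii, Pach and Tardos [12] ask for which input sequences the outputs can be chosen so that every Lipschitz mapping is hit at least once. The output dimension also determines the exponent in their problem.

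### 4.2 Bio-plausibility and limitations

Algorithm 2 stores information locally and explores with output bumps, but we do not give a synaptic implementation. Algorithm 3 may need exponentially many states. The feedback is noiseless, and the constants grow at least exponentially with the dimensions. The lower bounds apply to all learners, and hence to every plasticity rule.

### 4.3 Functional role of the error threshold

If $d_B>d_A$, a shrinking threshold saves a power of $1/\varepsilon$, and no coding scheme can replace it. If $d_B\le d_A$, it saves at most a constant factor for random samples, or at most $\sqrt{\log(1/\varepsilon)}$ in one dimension. In this range, the uniform error guarantee of the dynamic algorithm in [1] also survives freezing the threshold (Remark 9).

### 4.4 Conclusion

We determined the cost of learning Lipschitz mappings with a fixed criterion of success. With random inputs in at least two dimensions, and no more output than input dimensions, adapting the exploration width is enough to match full supervision.

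# Supplementary Material

## A Mathematical analysis

### A.1 Formal statement of the theorems

Write $a=d_A$ and $b=d_B$. The notation $\lesssim$ hides factors that depend only on $a$ and $b$, and $\varepsilon$ is sufficiently small in terms of these. Put $J=\lceil4\log_2(1/\varepsilon)\rceil$. Let $R(\varepsilon)=\sqrt J/\varepsilon$ if $a=b=1$, and $R(\varepsilon)=\varepsilon^{-\max(a,b)}$ otherwise.

**Theorem 4 (Random order).** *With independent uniform inputs, Algorithm 2 makes $\lesssim R(\varepsilon)$ misses in expectation. Moreover, $N(\varepsilon)\lesssim R(\varepsilon)$.*

**Theorem 5 (Chaining).** *For any advised predictors, any mapping $f$ into $[0,1]^b$ and any rule for choosing inputs, the expected number of misses of Algorithm 3 is at most*
$$C_b\sum_r(r/\varepsilon)^bH_r(f),$$
*where the sum is over the scales and $C_b$ depends only on $b$.*

**Theorem 6 (Arbitrary order).** *If $a=b=2$, then $M_{\rm any}(\varepsilon)\lesssim\varepsilon^{-2}\log J$. Otherwise $M_{\rm any}(\varepsilon)\lesssim R(\varepsilon)$.*

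**Theorem 7 (Lower bounds).** *(i) There are $c_0=c_0(a,b)>0$ and a random 1-Lipschitz $f$ for which every learner misses each of the first $c_0R(\varepsilon)$ uniform inputs with probability at least $1/2$. Hence $N(\varepsilon)$, $M_{\rm rand}(\varepsilon)$ and $M_{\rm any}(\varepsilon)$ are all $\gtrsim R(\varepsilon)$.*

*(ii) Let $a=b=2$. There is a random 1-Lipschitz $f$ such that every dense input sequence has a fixed reordering on which every learner makes $\gtrsim\varepsilon^{-2}\log J$ misses in expectation.*

### A.2 Notation and preliminary lemmas

We write $\|\cdot\|_Q$ for the supremum norm and $\operatorname{avg}_Q$ for the mean on $Q$. Let $A_Q$ be the best affine approximation of $f$ in $L^2(Q)$. Let $\gamma(Q)$ be the largest of $(\operatorname{avg}_Q|f-A_Q|^2)^{1/2}$ and the numbers $\|A_{Q'}-A_Q\|_{Q'}$ for the children $Q'$ of $Q$.

We use Dorronsoro's theorem [13] in the following form. For $F\in W^{1,2}(\mathbb R^a)$,
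$$\int_{\mathbb R^a}\int_0^\infty\inf_{A\text{ affine}}\operatorname{avg}_{B(x,r)}|F-A|^2\,\frac{dr}{r^3}\,dx\lesssim\|\nabla F\|_2^2 .$$

**Lemma 8.** *The following bounds hold.*

1. *$\|f-A_Q\|_Q\lesssim\ell(Q)$ and $\gamma(Q)\lesssim\ell(Q)$.*
2. *$\sum_Q\gamma(Q)^2\ell(Q)^{a-2}\lesssim1$.*
3. *$\varepsilon^{-b}\sum_{\ell(Q)\gtrsim\varepsilon}\big(\gamma(Q)^b+\operatorname{avg}_Q|f-A_Q|^b\big)\lesssim R(\varepsilon)$.*

*Proof.* For affine maps on a cube, the supremum norm and the normalized $L^2$ norm are equivalent. If $x\in Q$, then $A_Q-f(x)$ is the orthogonal projection of $f-f(x)$ onto the affine maps, so $\|A_Q-f(x)\|_Q\lesssim\ell(Q)$. Likewise, $A_{Q'}-A_Q$ is the projection of $f-A_Q$ in $L^2(Q')$, so $\gamma(Q)^2\lesssim\operatorname{avg}_Q|f-A_Q|^2$. This proves part 1.

For part 2, apply Dorronsoro's theorem to a compactly supported Lipschitz extension of each coordinate of $f$. The regions $Q\times[\sqrt a\,\ell(Q),2\sqrt a\,\ell(Q))$ are disjoint, and on each of them $B(x,r)$ contains $Q$ and has comparable volume.

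In part 3, each term is $\lesssim\ell(Q)^b$, which gives a geometric series if $a\ne b$. If $a=b\ge2$, each term is $\lesssim\gamma(Q)^2\ell(Q)^{a-2}$, and part 2 applies. If $a=b=1$, each term is at most $2\gamma(Q)$, and
$$\sum\gamma(Q)\le\Big(\sum\gamma(Q)^2/\ell(Q)\Big)^{1/2}\Big(\sum\ell(Q)\Big)^{1/2}\lesssim\sqrt J.\qquad\square$$

### A.3 Random order

We prove Theorem 4. Once a cube $Q$ has received its predictor $g$, the inputs that it handles are independent and uniform in $Q$. We show four properties, whose constants do not depend on $g$.

1. Draw$(Q,g)$ takes $\lesssim1+\varepsilon^{-b}\operatorname{avg}_Q|f-g|^b$ trials in expectation.
2. The input that it returns has density $\lesssim1$ relative to the uniform distribution on $Q$.
3. In step 1 of Algorithm 2, $Q$ makes $O(1)$ calls in expectation, and its interpolant $\hat g$ satisfies $\mathbb E\|\hat g-A_Q\|_Q^b\lesssim\varepsilon^b+\operatorname{avg}_Q|f-A_Q|^b$.
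4. Each child of $Q$ causes $\lesssim1+\varepsilon^{-b}\operatorname{avg}_Q|f-A_Q|^b$ misses in expectation.

These imply the theorem. The root costs $\lesssim\varepsilon^{-b}$, there are $\lesssim\varepsilon^{-a}$ cubes, and Lemma 8(3) bounds the remaining sum. To bound $N(\varepsilon)$, run the algorithm for $N$ trials. Then answer the next input from the state it had before a uniformly chosen one of these trials. The miss probability is $\lesssim R(\varepsilon)/N$.

Let $\pi$ be the law of $(x,\xi)$ when $x$ is uniform in $Q$ and $\xi$ is uniform in $B(f(x)-g(x),\varepsilon)$. Put $p_k=\pi(\text{class}\le k)$ and $p_{-1}=0$. Comparing the volumes of the two balls shows that a $k$-trial satisfies
$$\Pr(\text{hit and }(x,\xi)\in E)=2^{-kb}\,\pi(E\cap\{\text{class}\le k\}).\tag{1}$$

**Property 1:** By (1), a search trial causes on average at most $2^{-kb}\max_{i\le k}4(k-i+1)2^{ib}\le4$ test trials. It thus suffices to count search trials.

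If $p_i\ge1/2$, then $n$ hits take on average at most $2n2^{ib}$ $i$-trials. By Markov's inequality, a test of class $i$ then passes with probability at least $1/2$. Let $k^*$ be the least $k$ with $p_k\ge3/4$. For $k\ge k^*$, the classes $i\le k$ with $p_i\ge1/2$ have $\pi$-mass at least $1/4$. So each search trial ends the call with probability at least $2^{-kb}/8$, and stage $k$ is survived with probability at most $e^{-b-1}\le2^{-b-1}$.

The expected number of search trials is therefore $\lesssim2^{k^*b}$. If $k^*\ge1$, then $\pi(|\xi|>2^{k^*-1}\varepsilon)>1/4$. This gives $2^{k^*b}\lesssim\varepsilon^{-b}\mathbb E_\pi|\xi|^b\lesssim1+\varepsilon^{-b}\operatorname{avg}_Q|f-g|^b$.

**Property 2:** Let $I$ be the class of the test that passes. The locations of the hits in a test are independent of their number. By (1), given $I$, the returned input therefore has density at most $1/p_I$. It remains to bound $\mathbb E[1/p_I]$.

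The expected number of tests with parameters $(k,i)$ is at most $8(b+1)(p_i-p_{i-1})$. Each passes with probability at most $(4np_i)^n/n!\le(4ep_i)^n$, where $n=k-i+1$. If $p_i\le1/(8e)$, these probabilities sum over $n\ge1$ to at most $8ep_i$. Treating larger $p_i$ separately, we obtain
$$\mathbb E[1/p_I]\le8e+\sum_i8(b+1)(p_i-p_{i-1})\cdot8e\lesssim1.$$

**Property 3:** The calls are independent given $g$. By Property 2, we can fix $v$ so that a batch is accepted with probability at least $1/2$. Each accepted input $X_m$ then still has density $\lesssim1$. The barycentric coordinates of the accepted simplex are bounded on $Q$, so
$$\|\hat g-A_Q\|_Q\lesssim\varepsilon+\max_m|f(X_m)-A_Q(X_m)|.$$
Taking $b$-th powers and expectations gives the claim.

**Property 4:** For a child $Q'$ that runs step 1, use Properties 1 and 3, Wald's identity and
$$\operatorname{avg}_{Q'}|f-\hat g|^b\lesssim\operatorname{avg}_Q|f-A_Q|^b+\|\hat g-A_Q\|_Q^b.$$
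For a child with centre $x_0$ that runs step 2, the lattice point nearest to $f(x_0)$ never misses. Its position in the list is $\lesssim1+\varepsilon^{-b}|f(x_0)-\hat g(x_0)|^b$. Here $\|f-A_Q\|_Q\lesssim\varepsilon$, so Property 3 applies again. $\square$

**Remark 9 (Uniform error).** If $b\le a$, then $O(\varepsilon^{-a}J)$ samples give error at most $2\varepsilon$ everywhere, with probability at least $1-\varepsilon$. To see this, let each cube draw its outputs from the ball of radius $C\ell(Q)$ around its parent's hit (around $0$ for the root), and finish at its first hit. Stop at the first level with diameter at most $\varepsilon$. For a large constant $C$, each sample finishes the current cube above a given finest cube with probability $\ell(Q)^a(\varepsilon/C\ell(Q))^b\gtrsim\varepsilon^a$. At most $J$ such events are needed, and a Chernoff bound and a union bound complete the argument.

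### A.4 Arbitrary order

#### A.4.1 Proof of Theorem 5

Fix a finite horizon, on which the bounds will not depend. At each scale $r$ we follow one state, starting with the initial one. If it is penalized while wrong, we pass to the successor that the teacher selects. If it is penalized while not wrong, we stay with it and call the penalty *false*. Let $n_r$ and $n_r'$ count all penalties and false penalties at scale $r$. We show three properties.

1. Each penalty multiplies the total weight of its scale by at most $1-\theta/2$.
2. $n_r\le(4/\theta)(H_r(f)+n_r')$.
3. $n'_{r_{\min}}=0$, and $\mathbb En_r'\le c\,\mathbb En_{r/2}$ for $r>r_{\min}$.

By the choice of $c$, Properties 2 and 3 give
$$r^b\,\mathbb En_r\le(4/\theta)r^bH_r(f)+\tfrac12(r/2)^b\,\mathbb En_{r/2},$$
where the last term is absent for $r_{\min}$. Hence $\sum_rr^b\mathbb En_r\le(8/\theta)\sum_rr^bH_r(f)$. There are at most $n_{r_{\min}}$ misses at scale $r_{\min}$. Each trial at a larger scale $r$ causes a penalty there with probability $c(\varepsilon/6r)^b$, so the expected number of these trials is at most $c^{-1}(6r/\varepsilon)^b\mathbb En_r$. The theorem follows.

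**Property 1:** It suffices that every penalized set carries a fraction $\theta$ of the weight. For $\mathcal S$, this holds by definition. In the remaining case, scale $r/2$ is not confident. The ball $B(y,r/2+\varepsilon)$ has radius at most $5r/2$, so it is covered by $11^b$ balls of radius $r/2$. The states that predict into it therefore carry at most half of the weight.

**Property 2:** A teacher's move with probability $q$ retains a fraction $q/4\ge e^{-2(1+\ln(1/q))}$ of the followed weight. A false penalty retains a fraction $1/4\ge e^{-2}$. Comparing with the total weight gives $e^{-2H_r(f)-2n_r'}\le e^{-\theta n_r/2}$.

**Property 3:** After a miss in step 2, all states in $\mathcal S$ are wrong, since $\varepsilon\ge2r_{\min}$. The states of scale $r/2$ that are penalized after a hit are wrong as well. Thus only the random penalty in step 3 can be false, and only if $|z-f(x)|\le2r$. In that case $B(f(x),\varepsilon)\subseteq B(z,6r)$. The trial then hits, and causes a penalty at scale $r/2$, with conditional probability $(\varepsilon/6r)^b$. The conditional probability of a false penalty is at most $c$ times this. $\square$

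#### A.4.2 Proof of Theorem 6

A *chain* is a sequence of cubes, each a child of the previous one. Its *length* is the sum of $\gamma$ over its members. The length of the chain from $P$ to the parent of $S$ bounds $\|A_S-A_P\|_S$. By Lemma 8(1), the length of the infinite chain from $P$ towards $x\in P$ bounds $|f(x)-A_P(x)|$, and chains of cubes with side less than $\rho$ have length $\lesssim\rho$.

Let $\rho\le1$ be a power of two. A *$\rho$-cut* is a family $\mathcal C$ of cubes with side at least $\rho$ that contains the root, such that all chains disjoint from $\mathcal C$ have length $\lesssim\rho$. The plan is to let the teacher describe $f$ only at the cubes of a cut. The input on which the predictor is wrong locates such a cube, so only its level has to be paid for.

*The predictor.* Fix a sub-probability distribution $\nu$ on levels, which may depend on $\rho$ and $\varepsilon$ but not on $f$. A state labels finitely many cubes with affine maps. Initially, only the root is labelled, with $0$. The prediction at $x$ is $g(x)$, where $g$ is the label of the smallest labelled cube $P\ni x$.

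To draw a successor, set $S=P$ with probability $1/2$. Otherwise draw a level from $\nu$, let $S$ be the cube of this level that contains $x$, and discard the draw unless $S\subseteq P$. Label each child $S'$ of $S$ with $g+\rho Z_{S'}$. Here $Z_{S'}$ is affine, and in coordinates that identify $S'$ with the unit cube, its coefficients are independent integers with probabilities proportional to $(1+|m|)^{-2}$.

*The teacher.* Given a $\rho$-cut $\mathcal C$, the teacher selects the largest $S\in\mathcal C$ that contains $x$ and has not been selected before. It rounds the coefficients so that each new label is within $O(\rho)$ of $A_{S'}$ on $S'$. Thus a cube is selected only after all its ancestors in $\mathcal C$.

If no such $S$ exists, the chain from $P$ towards $x$ avoids $\mathcal C$, and the prediction error is at most $C_1\rho$ for a constant $C_1$. We take $C_1\ge\sqrt b$ to be a power of two, and use $\rho=r/C_1$ for each scale $r$ below the top one. Then the teacher has a move whenever the state is wrong.

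If $S$ exists and is not the root, then $S\subseteq P$, and the possibly empty chain from $P$ to the parent of $S$ avoids $\mathcal C$. The required coefficients are therefore $\lesssim1+\gamma(S)/\rho$. If the parent of $S$ is in $\mathcal C$, then $S=P$. For the root, the coefficients are $\lesssim1/\rho$.

Put $\kappa(S)=1$ if $S$ is the root or its parent is in $\mathcal C$, and $\kappa(S)=1+\ln(1/\nu(\text{level of }S))$ otherwise. Each cube is selected at most once, so
$$H_r(f)\lesssim\ln(2/\rho)+\sum_{S\in\mathcal C}\ln_+\frac{\gamma(S)}{\rho}+\sum_{S\in\mathcal C}\kappa(S).$$
We have $\sum_\rho\rho^b\ln_+(\gamma/\rho)\lesssim\gamma^b$. Theorem 5 and Lemma 8(3) now give
$$M_{\rm any}(\varepsilon)\lesssim R(\varepsilon)+\varepsilon^{-b}\Sigma,\qquad\Sigma=\sum_{\varepsilon\lesssim\rho\le1}\rho^b\sum_{S\in\mathcal C_\rho}\kappa(S).$$
It remains to choose $\mathcal C_\rho$ and $\nu$. In each case, $\mathcal C_\rho$ consists of the root and the specified cubes of side at least $\rho$.

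**Case $a\ne b$.** Take all these cubes. Then $\kappa=1$ and $\Sigma\lesssim\sum_\rho\rho^{b-a}\lesssim\varepsilon^bR(\varepsilon)$.

**Case $a=b=1$.** Let $\lambda(S)$ be the supremum of the lengths of chains that start at $S$. Take the cubes with $\lambda(S)>\rho$. This is a cut, and it is closed under taking parents, so $\kappa=1$. The Cauchy–Schwarz inequality gives
$$\lambda(S)^2\lesssim\sum_{T\subseteq S}\gamma(T)^2\big(\ell(S)/\ell(T)\big)^{1/2}.$$
Hence $\sum_S\lambda(S)^2/\ell(S)\lesssim\sum_T\gamma(T)^2/\ell(T)\lesssim1$. As in Lemma 8(3), we obtain $\Sigma\lesssim1+\sum_{\ell(S)\gtrsim\varepsilon}\lambda(S)\lesssim\sqrt J$.

**Case $a=b\ge3$.** Take the cubes with $\ell(S)=2^m\rho$ and $\gamma(S)>2^{-m/4}\rho$, for $m\ge0$. This is a cut because $\sum_m2^{-m/4}<\infty$. Let $\nu$ give probability $2^{-m-1}$ to the side $2^m\rho$. A chosen cube has $\kappa(S)\lesssim m+1$ and $\rho^2\le2^{m/2}\gamma(S)^2$. Therefore
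$$\Sigma\lesssim1+\sum_S\gamma(S)^2\ell(S)^{a-2}\sum_{m\ge0}(m+1)2^{m/2-m(a-2)}\lesssim1.$$

**Case $a=b=2$.** Let $K$ be the least power of two with $K\ge\log_2J$, and let $k$ range over $1,2,4,\dots,K$. If $k$ divides the level of $S$, let $\lambda_k(S)$ be the largest length of a chain of $k$ cubes that starts at $S$. For fixed $k$, such chains with different starting cubes are disjoint. By Cauchy–Schwarz and Lemma 8(2),
$$\sum_S\lambda_k(S)^2\lesssim k.\tag{2}$$

First, take all cubes of side at least $2^K\rho$. They have $\kappa=1$ and contribute $\lesssim J4^{-K}\le1$ to $\Sigma$. Call the $K$ integers $j$ with $\rho\le2^{-j}<2^K\rho$ the *window*. Second, take each cube $S$ with level in the window for which $\lambda_k(S)>(k/K)^{1/4}\rho$ for some $k$ that divides its level.

To see that this is a cut, consider a chain that avoids it. Split its part in the window into consecutive blocks, using at each step the largest $k$ that divides the current level. The block sizes strictly increase until $K$ is reached, and a block of size $K$ exhausts the window. The last block may be incomplete. This part of the chain thus has length at most $\sum_k(k/K)^{1/4}\rho\lesssim\rho$.

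Let $\nu$ choose $k$ with probability $k/(2K)$, and then one of the $K/k$ multiples of $k$ in the window uniformly, discarding negative levels. A cube taken because of $k$ has $\kappa(S)\lesssim1+\ln(K/k)$. Summing over $\rho$ first and then using (2),
$$\Sigma\lesssim1+\sum_k\Big(1+\ln\frac Kk\Big)\Big(\frac Kk\Big)^{1/2}\sum_S\lambda_k(S)^2\lesssim K\sum_k\Big(1+\ln\frac Kk\Big)\Big(\frac kK\Big)^{1/2}\lesssim K.\qquad\square$$

### A.5 Lower bounds

We prove Theorem 7. By conditioning on its randomness, we may assume that the learner is deterministic.

#### A.5.1 The polynomial bounds

Let $f$ be a uniformly random constant in $[0,1]^b$. Until the first hit, the outputs are those that the learner would give if it were always told "miss". So the first $t$ trials contain a hit with probability at most $t(2\varepsilon)^b$.

Next, divide the input space into $m^a$ equal cubes, where $m=\lfloor1/(C\varepsilon)\rfloor$. On a cube $Q$, let the first coordinate of $f$ be $1/2+U_Q\operatorname{dist}(x,\partial Q)$, with independent $U_Q$ uniform in $[-1,1]$. Let the other coordinates vanish. A trial in a previously unvisited cube hits with probability at most $\min(1,\varepsilon/\operatorname{dist}(x,\partial Q))$, whose mean is at most $1/4$ for large $C$. For $t\le m^a/4$, trial $t$ falls into a visited cube with probability at most $1/4$. This argument also applies under full supervision.

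Together, these prove part (i) unless $a=b=1$.

#### A.5.2 One dimension, random order

Let $\eta>0$ be a small constant and $h=\eta/\sqrt J$. In this section, the implied constants do not depend on $\eta$. We build an $f$ that is uncertain by about $hr$ at every scale $r$, and show that hits approach a typical point slowly.

A *tent* $\tau$ of level $j\in\{1,\dots,J\}$ has a centre $c_\tau\in2^{-j}\mathbb Z\cap[0,1]$ and shape $\Lambda_\tau(x)=(2^{-j}-|x-c_\tau|)_+$. Let the coefficients $U_\tau$ be independent and uniform in $[-1,1]$. Define on $[0,1]$
$$f_0=\tfrac12,\qquad f_j=f_{j-1}+h\sum_{\tau\text{ of level }j}U_\tau(1-s_\tau)\Lambda_\tau,\qquad f=f_J,$$
where $s_\tau$ is the Lipschitz constant of $f_{j-1}$ on the support of $\Lambda_\tau$. In one step, a slope of absolute value $s\le1$ grows to at most $s+2h(1-s)\le1$. So $f$ is 1-Lipschitz, and $|f-1/2|\le h$.

Call $\tau$ *steep* if $s_\tau>1/2$, and *flat* otherwise. This depends only on coefficients of smaller level. Let $\mathcal B$ be the union of the intervals $[c_\tau-17\cdot2^{-j},c_\tau+17\cdot2^{-j}]$ over all steep tents, where $j$ is the level of $\tau$. For $r\in[\varepsilon^3/2,1]$, let $\tau(x,r)$ be a tent nearest to $x$ at the level $j$ with $r/8<2^{-j}\le r/4$.

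Fix $N\le\eta^2hJ/\varepsilon=\eta^3R(\varepsilon)$. Put $z=x_{N+1}$ and $d_t=|x_t-z|$. Let $D_t$ be the minimum of $1$ and of $d_s$ over all hits $s\le t$. Let $\Omega$ be the event that $0,1,d_1,\dots,d_N$ are pairwise at least $\varepsilon^3$ apart. Given $z$, the $d_t$ are independent with density at most $2$, so $\Pr(\Omega)=1-o(1)$.

A trial $t\le N$ is a *record* if it hits and $d_t<D_{t-1}$. On $\Omega$, its *type* is the integer $i$ with $2^id_t\le D_{t-1}-d_t<2^{i+1}d_t$. Then $2^id_t\in[\varepsilon^3/2,1]$, and we call the record steep or flat according to the tent $\tau(x_t,2^id_t)$. Its *gain* is $\ln(D_{t-1}/d_t)$. The gains add up to $\ln(1/D_N)$. We show four properties.

1. The coefficient of $\tau=\tau(x,r)$ affects $f$ only in $(x-r,x+r)$. If all other coefficients are fixed and $\tau$ is flat, then $\Pr(|f(x)-y|\le\varepsilon)\le64\varepsilon/(hr)$ for every $y$.
2. $\mathbb E|\mathcal B|\lesssim\eta^2$.
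3. The expected total gain of steep records on $\Omega$ is $\lesssim\eta^2J$.
4. The expected total gain of flat records on $\Omega$ is $\lesssim\eta J$.

To apply Property 1 without conditioning on misses, we use a modified run. Let $y_t^u$ be the output in trial $t$ when the learner is told "miss" on all inputs in $(z-u,z+u)$, and the truth elsewhere. It depends on $f$ only outside this interval, and $y_t=y_t^u$ whenever $D_{t-1}\ge u$.

The properties imply the theorem as follows. By Properties 3 and 4 and Markov's inequality, $\Pr(D_N<\sqrt\varepsilon)\lesssim\eta+o(1)$. Outside this event, $y_{N+1}=y_{N+1}^{\sqrt\varepsilon}$. If $\tau(z,\sqrt\varepsilon)$ is steep, then $z\in\mathcal B$, which has probability $\lesssim\eta^2$. By Property 1, the probability that it is flat and $y_{N+1}^{\sqrt\varepsilon}$ hits is at most $64\sqrt\varepsilon/h=o(1)$. For small $\eta$, trial $N+1$ therefore hits with probability at most $1/2$.

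**Property 1:** Let $\tau$ have level $j$. Change $U_\tau$ by $\Delta$, and let $w_i$ be the resulting change of $f_i$. Then $w_j=\delta\Lambda_\tau$ with $\delta=h(1-s_\tau)\Delta$. Level $i$ extends the support of the change by at most $2\cdot2^{-i}$ on each side. So the change stays within $3\cdot2^{-j}$ of $c_\tau$, and hence inside $(x-r,x+r)$.

For a tent $\tau'$ of level $i>j$, the number $s_{\tau'}$ changes by at most $\operatorname{Lip}(w_{i-1})$. Consequently,
$$\operatorname{Lip}(w_i)\le(1+2h)\operatorname{Lip}(w_{i-1}),\qquad\|w_i-w_{i-1}\|_\infty\le h2^{-i}\operatorname{Lip}(w_{i-1}).$$
For $h\le1/6$, this gives $\|w_J-w_j\|_\infty\le|\delta|2^{-j}h/(1-2h)\le|\delta|2^{-j}/4$. On the other hand, $|w_j(x)|\ge|\delta|2^{-j}/2$. For flat $\tau$, we get $|w_J(x)|\ge hr|\Delta|/64$. The values of $U_\tau$ for which $y$ hits thus form a set of diameter at most $128\varepsilon/(hr)$, and $U_\tau$ has density $1/2$.

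**Property 2:** For non-dyadic $x$, the sequence $f_j'(x)$ is a martingale that starts at $0$ and has increments at most $2h$. By Doob's inequality, the set $E=\{x:\max_j|f_j'(x)|>1/2\}$ has expected measure at most $16h^2J=16\eta^2$. The centre of a steep tent of level $j$ is an endpoint of a dyadic interval of level $j$ inside $E$. The 35-fold dilate of this interval contains the tent's part of $\mathcal B$. The maximal such dyadic intervals are disjoint, so $|\mathcal B|\le35|E|$.

**Property 3:** Consider a steep record whose tent $\tau(x_t,r)$ has level $j$. Then $D_{t-1}-d_t<2r<16\cdot2^{-j}$. So for each $u\in[d_t,D_{t-1})$, one of $z\pm u$ lies in $\mathcal B$. These ranges of $u$ are disjoint for different records. The total steep gain is thus at most
$$\int_{\varepsilon^3}^1\big(1_{\mathcal B}(z+u)+1_{\mathcal B}(z-u)\big)\frac{du}u.$$
Since $z$ is uniform and independent of $f$, its expectation is at most $2J\,\mathbb E|\mathcal B|$.

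**Property 4:** We adapt the first moment bound for monotone subsequences, see [14]. Fix a type $i$ and times $t_1<\dots<t_n$. Put $r_m=2^id_{t_m}$, $u_m=d_{t_m}+r_m$ and $\tau_m=\tau(x_{t_m},r_m)$. Suppose that $\Omega$ holds and that all these trials are flat records of type $i$. Then the inputs satisfy
$$d_{t_m}\ge\varepsilon^3,\qquad r_m\in[\varepsilon^3/2,1],\qquad u_{m+1}\le d_{t_m},\tag{3}$$
and all the following events occur:
$$E_m=\{\tau_m\text{ is flat and }|y_{t_m}^{u_m}-f(x_{t_m})|\le\varepsilon\}.$$

Condition on inputs that satisfy (3). The coefficient of $\tau_n$ affects $f$ only in $(z-u_n,z+u_n)$. It therefore affects neither $y_{t_m}^{u_m}$ for $m\le n$ nor $f(x_{t_m})$ for $m<n$. It does not affect the flatness of any $\tau_m$ either, because none of them has a larger level than $\tau_n$. Integrating out this coefficient with Property 1, and iterating, gives
$$\Pr(E_1\cap\dots\cap E_n\mid\text{inputs})\le\prod_{m=1}^n\frac{64\varepsilon}{h2^id_{t_m}}.$$

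Now integrate over decreasing distances in $[\varepsilon^3,1]$, and sum over the at most $N^n/n!$ choices of times. If $X_i$ counts the flat records of type $i$ on $\Omega$, and is $0$ otherwise, we obtain
$$\Pr(X_i\ge n)\le\frac{\mu_i^n}{(n!)^2},\qquad\mu_i=\frac{128N\varepsilon J}{h2^i}\le128\eta^2J^22^{-i}.$$
Hence $\mathbb EX_i\le\sum_{n\ge1}\min(1,e^2\mu_i/n^2)\le2e\sqrt{\mu_i}$. A record of type $i$ gains at most $\ln(1+2^{i+1})$. The expected total flat gain is therefore
$$\lesssim\eta J\sum_{i\in\mathbb Z}2^{-i/2}\ln(1+2^{i+1})\lesssim\eta J.\qquad\square$$

#### A.5.3 Two dimensions, arbitrary order

We use logarithmic peaks, which are high compared with their energy. For an integer $n\ge1$, let $\psi(2^{-2-i})=i/n$ for $i=0,\dots,n$. Let $\psi$ be linear between these points and constant beyond them, and put $\varphi(x)=\psi(\|x\|_\infty)$ on $[-1/2,1/2]^2$. The $i$-th square annulus has slope $2^{2+i}/n$ and area $3\cdot4^{-1-i}$. So $|\nabla\varphi|\le2^{n+2}$ and $\int|\nabla\varphi|^2=12/n$.

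Set $h=2^{-n-3}$, $G=n4^{n-1}$ and $\ell_j=16^{-nj}$. Choose $n$ as large as possible subject to $h\ell_{G-1}\ge2\varepsilon$. Then $n\gtrsim\log J$.

Start with $f_0=(1/2,1/2)$. For $0\le j<G$, generation $j$ consists of the dyadic squares of side $\ell_j$. Such a square $Q$ is *active* if $f_j$ is affine on it with $\|\nabla f_j\|\le1/2$ in the Frobenius norm. Let $\varphi_Q$ be $\varphi$ with its domain mapped onto $Q$, and let the $U_Q$ be independent and uniform in the unit disc. Define
$$f_{j+1}=f_j+h\ell_j\sum_{Q\text{ active}}U_Q\varphi_Q,\qquad f=f_G.$$
A step changes the gradient only on active squares, and by at most $1/2$. So $f$ is 1-Lipschitz, and it stays within $2h$ of $f_0$. We show two properties.

1. In each generation, the active squares have expected total area at least $1/2$.
2. There is a fixed reordering on which each active square of generation $j$ causes $\gtrsim(h\ell_j/\varepsilon)^2$ misses in expectation.

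Together they give $\gtrsim Gh^2/\varepsilon^2=n/(256\varepsilon^2)$ expected misses, which proves part (ii).

**Property 1:** The gradient increments have conditional mean zero. Hence $\mathbb E\int\|\nabla f_j\|^2\le12Gh^2/n=3/64$, and the expected area on which $\|\nabla f_j\|>1/2$ is at most $3/16$. The function $\varphi_Q$ is affine on all subsquares of the next generation, except those on the two diagonals of $Q$. So the squares of generation $j$ on which $f_j$ is not affine have total area at most $2G\cdot16^{-n}\le1/8$.

**Property 2:** The centre of a square $Q$ of generation $j$ is a vertex of all later grids. It therefore has a fixed open neighbourhood $W_Q\subseteq Q$ on which $\varphi_Q=1$ and all later peaks vanish. Go through all squares, generation by generation. For each $Q$, present $m_j=\lfloor(h\ell_j/\varepsilon)^2/2\rfloor$ unused inputs from $W_Q$, which exist by density. Then present all remaining inputs.

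Condition on all coefficients except $U_Q$, and suppose that $Q$ is active. The feedback before the trials for $Q$ does not depend on $U_Q$, and $f=f_j+h\ell_jU_Q$ on $W_Q$. Until the first hit among these trials, the outputs follow a sequence that does not depend on $U_Q$. Each term of this sequence hits with probability at most $(\varepsilon/h\ell_j)^2$. So all $m_j$ trials miss with probability at least $1/2$. $\square$
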